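# Functional worst risk minimization over all predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-risk minimization protects a prediction rule against shifts up to $\gamma$ times as strong as an observed one. For functional structural equation models, its theory covers linear predictors with $\gamma$ fixed in advance. We solve the problem for large $\gamma$ over all measurable predictors, assuming only that the noise has finite variance. The answer depends on whether the covariance operator of the covariates is dominated by a multiple of the second moment operator of their shift. If it is, the minimal worst risk lies below the causal risk by $\operatorname{tr}\Lambda/\gamma+o(1/\gamma)$, for an explicit confounding operator $\Lambda$, and linear predictors attain this gain. For a predictor that may not depend on $\gamma$, the trace is replaced by the best constant in an anisotropic Hardy inequality. This constant is positive exactly when $\Lambda$ has rank at least three. If domination fails, which can happen even when the causal operator is identified, then for a generic noise law with the given covariance the minimal worst risk is zero for every $\gamma$. We also determine the limiting worst risk of every individual system, and give a consistent estimator whose tuning depends only on the sample size.

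## 1 Introduction

A prediction rule is usually judged under the distribution that produced its training data. If the system is perturbed afterwards, a more relevant criterion is the largest risk over a family of plausible perturbations. Structural equation models (SEMs) describe such families. They also suggest a benchmark, the causal predictor, whose risk does not react to interventions on the covariates.

For finitely many covariates and interventions of unlimited size, Rojas-Carulla et al. (2018) and Christiansen et al. (2022) gave conditions under which the causal predictor is minimax. Gnecco et al. (2023) treated shifts confined to a subspace, where the optimal nonlinear rule also uses the unshifted directions. Shifts of limited size lead to less conservative methods, such as *anchor regression* (Rothenhäusler et al., 2021), *causal regularization* (Kania and Wit, 2022; Berarducci et al., 2026) and the invariant gradients of Shen et al. (2023). Kennerberg and Wit (2024) carried this approach to functional SEMs. They expressed the worst risk of a linear predictor through its risks in two observed environments, and minimized it over square integrable kernels.

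These results on limited shifts leave two questions open. First, the worst-risk identities hold for linear predictors only, as Yang et al. (2026) also point out. They do not say whether the resulting predictor is optimal, or whether strong shifts really force the risk up to the causal level. This matters for curves, which have features such as jumps and volatility that a shift may be unable to disturb. Second, the user must supply the future shift strength $\gamma$, about which the training data say nothing. One would like to know how much is lost by not knowing it.

Our methods draw on decision theory. Second-order minimax risks were linked to Fisher information by Levit (1980) and Bickel (1981). The role of dimension three and of superharmonic functions goes back to James and Stein (1961), Brown (1966, 1971) and Stein (1981). The difference here is that the noise is an arbitrary random element of a Hilbert space, with no density and no moments beyond the second. To our knowledge, neither the dichotomy nor the exact adaptive constant below has been obtained before.

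The aim of this paper is to answer both questions. Section 2 introduces the model and the domination condition. Section 3 contains the central results, which give the exact optimal gain over the causal predictor for known and for unknown $\gamma$. Both constants depend on second moments only. Section 4 shows that domination is necessary for this, and finds the limiting worst risk without it. Section 5 treats estimation. All proofs are in the appendix.

## 2 Functional structural equation models

### 2.1 Two environments and arbitrary predictors

Let $\mathbb Y=L^2([T_1,T_2])$ and $\mathbb X=\mathbb Y^p$. Only the Hilbert space structure is used, so scalar and vector variables are special cases. We write $|\cdot|$ for Hilbert norms, $\|U\|_2^2=\mathbb E|U|^2$, and $K_U=\mathbb E[U\otimes U]$. As in Kennerberg and Wit (2024), an environment is the solution of
$$(Y^{A'},X^{A'})=\mathcal T(Y^{A'},X^{A'})+A'+\epsilon .$$
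Here $\mathcal T$ is linear and possibly unbounded, and $\mathcal S=(I-\mathcal T)^{-1}$ is bounded on $\mathbb Y\times\mathbb X$. The noise $\epsilon$ is centred and square integrable. Its components may be dependent, which allows hidden confounding. The shift $A'$ is square integrable and independent of $\epsilon$. We observe the environments $A'=0$, denoted by $O$, and $A'=A$.

As in Kania and Wit (2022), the target is not shifted directly. That is, $A(1)=0$, and the first equation reads $Y=BX+A'(1)+\epsilon(1)$. The causal operator $B$ may be unbounded, provided it extends to a Borel map on $\mathbb X$. The future shifts are
$$C^\gamma=\{A':K_{A'}\preceq\gamma K_A\},$$
with no other restriction on their laws. For a Borel predictor $f:\mathbb X\to\mathbb Y$, put
$$W_\gamma(f)=\sup_{A'\in C^\gamma}\mathbb E|Y^{A'}-f(X^{A'})|^2,\qquad W_\gamma=\inf_fW_\gamma(f).$$
Let $W_\gamma^{\rm lin}$ be the infimum over $f=B+\beta$ with $\beta$ Hilbert–Schmidt. For bounded $B$, this equals the infimum over square integrable kernels studied by Kennerberg and Wit.

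Let $L$ be the covariate part of $\mathcal S$, and set
$$e=\epsilon(1),\qquad N=X^O=L\epsilon,\qquad \Sigma=K_{X^O},\qquad \Delta=K_{X^A}-K_{X^O}=LK_AL^*.$$
The causal predictor $B$ has risk $R_c=\mathbb E|e|^2$ under every shift in $C^\gamma$.

**Lemma 2.1.** *For any bounded operator $L$, the laws of $LA'$ with $A'\in C^\gamma$ are exactly the laws of the elements $V$ with $K_V\preceq\gamma LK_AL^*$.*

Write $\mathcal M_\gamma$ for the set of laws on $\mathbb X$ with $K_V\preceq\gamma\Delta$, and identify $V$ with its law. With $V$ always independent of $\epsilon$, the lemma gives
$$W_\gamma(B+h)=\sup_{V\in\mathcal M_\gamma}\mathbb E|e-h(N+V)|^2. \tag{1}$$

### 2.2 Domination and the confounding operator

**Definition 2.2.** The shift *dominates* the noise if $\Sigma\preceq C_0\Delta$ for some $0<C_0<\infty$.

In finite dimensions, domination follows from injectivity of $\Delta$, which is the identification condition of the causal Dantzig (Rothenhäusler et al., 2019). In function space it does not. Informally, the shift must be at least as rough as the noise.

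Let $\mathbb X_\Delta$ be the range of $\Delta^{1/2}$, with the Cameron–Martin norm $|x|_\Delta=\sup\{\langle w,x\rangle:\langle w,\Delta w\rangle\le1\}$. Under domination, the Cauchy–Schwarz inequality gives
$$|\mathbb E[\xi N]|_\Delta^2\le C_0\,\mathbb E\xi^2 \tag{2}$$
for real square integrable $\xi$. Define $by=\mathbb E[\langle e,y\rangle N]$. The *confounding operator* $\Lambda=b^*\Delta^{-1}b$ on $\mathbb Y$ is given by
$$\langle y,\Lambda y\rangle=|by|_\Delta^2.$$
By (2), $\operatorname{tr}\Lambda\le C_0R_c$. Denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots\ge0$ and its rank by $r\le\infty$.

For bounded $B$, the difference of the cross moments of the two environments is $B\Delta$, and $N$ lies in the closed range of $\Delta$. Hence $\Lambda$ is determined by the observed second moments.

## 3 Worst-risk minimization under dominating shifts

### 3.1 Known shift strength

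**Theorem 3.1 (Optimal worst risk).** *Suppose the shift dominates the noise. For every noise law and every $\gamma\ge0$,*
$$\frac{\operatorname{tr}\Lambda}{\gamma+C_0}\le R_c-W^{\rm lin}_\gamma\le R_c-W_\gamma\le\frac{R_c}{1+\lfloor\gamma/C_0\rfloor}.$$
*Moreover, as $\gamma\to\infty$,*
$$W_\gamma=R_c-\frac{\operatorname{tr}\Lambda}{\gamma}+o(1/\gamma),\qquad W_\gamma^{\rm lin}-W_\gamma=o(1/\gamma).$$

Thus linear worst-risk minimization obtains, asymptotically, the entire gain available to any predictor. The usual argument with a least favourable Gaussian shift cannot prove this. In Section 4.3, no Gaussian shift of any strength hides the noise. Our shifts are built from many copies of the noise, drawn from a randomly tilted law.

### 3.2 Unknown shift strength

We now require one predictor to serve for all $\gamma$. For $d\ge3$ and weights $q_1,\dots,q_d>0$, write $q(x)=\sum_jq_jx_j^2$. Consider the Hardy inequality
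$$4\int_{\mathbb R^d}\sum_{j\le d}\lambda_j(\partial_ju)^2\,dx\ \ge\ c\int_{\mathbb R^d}\frac{u^2}{q(x)}\,dx\qquad\text{for all }u\in C_c^\infty(\mathbb R^d). \tag{3}$$
Let $\mathsf H(\Lambda)$ be the supremum of all $c\ge0$ for which (3) holds for some $d\ge3$ and some weights with $\sum_jq_j=1$.

**Theorem 3.2 (Optimal adaptation).** *Suppose the shift dominates the noise. For every noise law,*
$$\sup_f\ \liminf_{\gamma\to\infty}\ \gamma\,\{R_c-W_\gamma(f)\}=\mathsf H(\Lambda).$$
*For every $0<c<\mathsf H(\Lambda)$ there are $a>0$ and a bounded Lipschitz function $h$ of finitely many linear scores such that*
$$W_\gamma(B+h)\le R_c-\frac{c}{\gamma+a}\qquad\text{for all }\gamma\ge0.$$

The function $h$ may depend on the noise law, but the constant $\mathsf H(\Lambda)$ does not. The next result gives explicit bounds for it.

**Proposition 3.3.** *If $r\le2$, then $\mathsf H(\Lambda)=0$. If $3\le r\le\infty$, then*
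$$\max\left\{\frac1{\lambda_1^{-1}+\lambda_2^{-1}+\lambda_3^{-1}},\ \frac{(\operatorname{tr}\Lambda-2\lambda_1)_+^2}{\operatorname{tr}\Lambda}\right\}\le\mathsf H(\Lambda)\le\Big(1-\frac2r\Big)^2\operatorname{tr}\Lambda .$$
*The upper bound is an equality when the nonzero eigenvalues coincide.*

A scalar target has $r\le1$. In that classical case, no fixed predictor keeps a positive fraction of the optimal gain for all large $\gamma$. For a functional target, one predictor keeps any fraction below $(1-2\lambda_1/\operatorname{tr}\Lambda)_+^2$. Knowing $\gamma$ is therefore worth little when the confounding has large effective rank. The threshold $\operatorname{tr}\Lambda>2\lambda_1$ in this bound parallels that of Bock (1975) for normal means.

### 3.3 Illustration: a chain of three curves

Kennerberg and Wit use the system
$$X(1)=\epsilon(2)+A(2),\qquad Y=X(1)+\epsilon(1),\qquad X(2)=Y+\epsilon(3)+A(3),$$
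in the span of ten basis functions. The noise scores are uncorrelated with unit variance. We take the twenty shift scores independent, with mean and standard deviation $0.1$.

In the coordinates $(X(1),X(2)-X(1))$ we have $by=(0,y)$ and $\Delta=0.01(I_{20}+\mathbf 1\mathbf 1^T)$. Hence $\Lambda=100(I_{10}-\mathbf 1\mathbf 1^T/21)$. Whatever the noise law, $\operatorname{tr}\Lambda\approx952$ and $594\le\mathsf H(\Lambda)\le610$.

For Gaussian noise the James–Stein rule gives an explicit adaptive predictor,
$$X(1)+8\,\frac{X(2)-X(1)}{|X(2)-X(1)|^2}.$$
Its observational risk is 6, and its risk stays below $R_c=10$ under every shift of the covariates. Least squares has observational risk 5 and unbounded risk under shifts.

## 4 Worst-risk minimization without domination

### 4.1 Necessity of the condition

Fix $\mathcal T$, $K_A$ and the noise covariance $K$. These determine $\Sigma$, $\Delta$, $R_c$ and $W_\gamma^{\rm lin}$. Let $\mathcal P_K$ be the set of centred noise laws with covariance $K$. It is complete in the quadratic Wasserstein distance $d_2$.

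**Theorem 4.1.** *If the shift does not dominate the noise, then for all laws in a dense $G_\delta$ subset of $\mathcal P_K$ we have $W_\gamma=0$ for every $\gamma\ge0$.*

Together with Theorem 3.1, this gives the following equivalence.

**Corollary 4.2.** *Suppose $W_0^{\rm lin}>0$. The following are equivalent.*

1. *The shift dominates the noise.*
2. *$W_\gamma\to R_c$ for every law in $\mathcal P_K$.*
3. *$W_\gamma^{\rm lin}-W_\gamma\to0$ for every law in $\mathcal P_K$.*
4. *$W_\gamma^{\rm lin}-W_\gamma=o(1/\gamma)$ for every law in $\mathcal P_K$.*

### 4.2 The limit for an individual system

Let $\mathcal M=\bigcup_\gamma\mathcal M_\gamma$. Let $\mathcal I$ consist of the events in $\sigma(N)$ that, for every $V\in\mathcal M$, agree almost surely with an event in $\sigma(N+V)$. This $\sigma$-field describes the features of the covariates that no admissible shift can disturb.

**Theorem 4.3.** *For every system,*
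$$W_\gamma=\max_{V\in\mathcal M_\gamma}\|e-\mathbb E[e\mid N+V]\|_2^2,\qquad \lim_{\gamma\to\infty}W_\gamma=\|e-\mathbb E[e\mid\mathcal I]\|_2^2 .$$
*In particular, $W_\gamma\to R_c$ if and only if $\mathbb E[e\mid\mathcal I]=0$.*

The limit is a functional counterpart of the boosted control function of Gnecco et al. (2023). Their invariant features are functions of the unshifted linear directions. Here $\mathcal I$ can be all of $\sigma(N)$ although every direction is shifted, as we now show.

### 4.3 Illustration: jump noise and fractional shifts

Take $p=1$ on $[0,1]$. Let $N$ be a compensated Poisson process of rate one, and let the observed shift of $X$ be a fractional Brownian motion with Hurst index $\alpha$. For $g(t)=1_{[0,1]}(t)\int_t^1w$,
$$\langle w,\Sigma w\rangle=\int g^2,\qquad\langle w,\Delta w\rangle=c_\alpha\int|\hat g(\omega)|^2|\omega|^{1-2\alpha}d\omega .$$
So $\Delta$ is injective for every $\alpha$, and a bounded $B$ is identified.

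For $\alpha\le1/2$ the shift dominates. Indeed $|\hat g|^2\le\int g^2$, so at most a fraction $1/\pi$ of $\int|\hat g|^2$ comes from $[-1,1]$. Theorem 3.1 applies, although at $\alpha=1/2$ every Gaussian shift in $\mathcal M$ is continuous and leaves the jumps of $N$ visible.

For $\alpha>1/2$, every $V\in\mathcal M_\gamma$ has a version with $\mathbb E(V_t-V_s)^2\le\gamma|t-s|^{2\alpha}$. By Kolmogorov's criterion it has continuous paths. The jumps of $N+V$ then determine $N$, and
$$W_\gamma=\|e-\mathbb E[e\mid N]\|_2^2\qquad\text{for all }\gamma.$$
Robustness costs nothing in this case.

Nevertheless $W^{\rm lin}_\gamma\to R_c$. If $\langle w_\gamma,(\Sigma+\gamma\Delta)w_\gamma\rangle$ stays bounded, then $g_\gamma\to0$ weakly in $L^2$. So the linear gain in each coordinate of $e$ vanishes, and dominated convergence applies to their sum.

## 5 Estimation of the optimal predictor

Suppose we observe $n$ independent copies of $(Y,X)$ from each environment. Fix orthonormal bases of $\mathbb Y$ and $\mathbb X$, and let $P_k$ keep the first $k=\lceil\sqrt{\log n}\,\rceil$ coordinates in each. Let $\hat\mu$ be the empirical law of $P_k(Y^O,X^O)$. Let $\hat K$ be the positive part of the empirical second moment matrix of $P_k(Y^A,X^A)$ minus that of $P_k(Y^O,X^O)$.

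Let $\mathcal F_k$ consist of the maps $\beta+h:\mathbb R^k\to\mathbb R^k$ with $\beta$ linear and $\|\beta\|,\ \sup|h|,\ \operatorname{Lip}(h)\le k$. We regard them as predictors through $P_k$. Define $\hat f_n$ as a minimizer over $\mathcal F_k$ of
$$\hat W_\gamma(f)=\sup_{K_V\preceq\gamma\hat K}\mathbb E|Y+V_Y-f(X+V_X)|^2,$$
where $(Y,X)\sim\hat\mu$ and $V=(V_Y,V_X)$ is independent of it.

**Theorem 5.1.** *Suppose $B$ is bounded and $\mathbb E|\epsilon|^4+\mathbb E|A|^4<\infty$. Then $W_\gamma(\hat f_n)\to W_\gamma$ in probability for every $\gamma\ge0$, with or without domination.*

Unlike in the consistency results of Kennerberg and Wit, the truncation level does not depend on the unknown distribution.

## 6 Conclusion

A single operator inequality, $\Sigma\preceq C_0\Delta$, decides whether second moments determine the optimal worst risk under strong shifts. When it holds, linear worst-risk minimization is first-order optimal among all predictors, and ignorance of $\gamma$ reduces the gain by exactly the factor $\mathsf H(\Lambda)/\operatorname{tr}\Lambda$. When it fails, nonlinear features of the curves can remove the cost of robustness altogether.

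The exact constants are population quantities for large $\gamma$, and they assume that the target is not shifted directly. Convergence rates and efficient algorithms for the nonlinear predictors remain open.

## A Proofs

We use the following form of the minimax theorem of Fan (1953). Let $\Psi$ be a real function on the product of a compact convex set and a convex set. If $\Psi$ is concave and continuous in the first variable and convex in the second, then $\max\inf\Psi=\inf\max\Psi$. The letter $C$ denotes constants that may change between lines.

### A.1 Proof of Lemma 2.1

One inclusion is immediate. For the other, take a singular value decomposition $LK_A^{1/2}z_i=\sigma_ix_i$ with $\sigma_i>0$. If $K_V\preceq\gamma LK_AL^*$, then $V$ lies almost surely in the closed span of the $x_i$. The variables $\zeta_i=\langle V,x_i\rangle/\sigma_i$ satisfy $\mathbb E(\sum c_i\zeta_i)^2\le\gamma\sum c_i^2$. Hence $A'=\sum_i\zeta_iK_A^{1/2}z_i$ converges in mean square, with $K_{A'}\preceq\gamma K_A$ and $LA'=V$. ∎

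### A.2 Proof of Theorem 3.1

Let $(\phi_j)$ be an orthonormal eigenbasis of $\Lambda$. Its index set contains $\mathbb N$, and any further indices have $\lambda_j=0$. Put $b_j=b\phi_j$ and $a_j=b_j/\sqrt{\lambda_j}$, with $a_j=0$ if $\lambda_j=0$. The nonzero $a_j$ are orthonormal in $\mathbb X_\Delta$, so $\sum_j a_j\otimes a_j\preceq\Delta$ by Bessel's inequality.

Let $\mathcal D_d$ be the set of nonzero nonnegative functions in $C_c^\infty(\mathbb R^d)$. With $0/0=0$, put
$$\mathcal J(\pi)=\sum_{j\le d}\lambda_j\int\frac{(\partial_j\pi)^2}{\pi},\qquad\tau_d=\sum_{j>d}\lambda_j .$$
The functional $\mathcal J$ is convex on $\mathcal D_d$. It is finite because $(\partial_j\pi)^2\le2\pi\sup|\partial_j^2\pi|$. For $x$ with density $\pi\in\mathcal D_d$ and independent standard normal variables $\xi_j$, set
$$V_0=\sum_{j\le d}x_ja_j+\sum_{j>d}\xi_ja_j .$$
We allow $d=0$, with $\mathcal J=0$. The following lemma supplies the shifts for both Theorems 3.1 and 3.2.

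**Lemma A.1.** *Assume domination, and fix $d$, $\pi$ and $\delta>0$. For all large $\gamma$ there is a centred $U$, independent of $(\epsilon,x,\xi)$, such that $K_U\preceq\delta\gamma\Delta$ and*
$$\gamma\,\big\|\mathbb E[e\mid N+U+\sqrt\gamma V_0]\big\|_2^2\le\mathcal J(\pi)+\tau_d+\delta .$$

*Proof.* **Step 1: Hide the noise among copies of itself.** Let $g(\epsilon)$ be centred and square integrable. Let $N^*=\sum_{i=1}^mL\epsilon_i^*$ for independent copies $\epsilon_i^*$ of $\epsilon=\epsilon_0^*$. By exchangeability, $g(\epsilon)$ and the average of $g(\epsilon_0^*),\dots,g(\epsilon_m^*)$ have the same conditional expectation given $N+N^*$. Thus
$$\|\mathbb E[g(\epsilon)\mid N+N^*]\|_2^2\le\frac{\|g(\epsilon)\|_2^2}{m+1}. \tag{4}$$
This is a case of the inequality of Dembo et al. (2001). It remains true if a further independent element is added to $N^*$.

**Step 2: Construct $U$.** Fix $0<\eta<1$. Write $e=e'+e''$ with $\|e''\|_2\le\eta$ and $e'=\sum_{j\in J}e_j'\phi_j$. Here $J$ is finite and the $e_j'$ are bounded centred functions of $\epsilon$. For $b_j'=\mathbb E[e_j'N]$, inequality (2) gives
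$$\sum_{j\in J}|b_j'-b_j|_\Delta^2\le C_0\eta^2 .$$

Let $\theta\in\mathbb R^J$ have a smooth even density $\varpi$, with support so small that $|\theta\cdot e'|\le\eta$. Put $m=\lfloor\delta\gamma/(3C_0)\rfloor$. Given $\theta$, draw $\epsilon_1,\dots,\epsilon_m$ independently from $(1+\theta\cdot e')\,dP$, where $P$ is the law of $\epsilon$. Let $G$ be centred Gaussian with covariance $\delta\gamma\Delta/3$, and define
$$U=N^*+G+\sum_{i=1}^m\Big(L\epsilon_i-\sum_{j\in J}\theta_jb_j'\Big),$$
with the three terms independent.

Given $\theta$, the summands in the last term are independent and centred. Since $\varpi$ is even, each $\epsilon_i$ has marginal law $P$. The last term therefore has covariance at most $m\Sigma$, and $K_U\preceq\delta\gamma\Delta$.

**Step 3: Integrate by parts in the tilt.** This step adapts the proof of the van Trees inequality (Gill and Levit, 1995). Put $X=N+U+\sqrt\gamma V_0$. Let $\mathbb Q$ be the probability measure with density $1+\theta\cdot e'(\epsilon)$, under which $\epsilon_0=\epsilon$ is tilted as well. For bounded Borel $h:\mathbb X\to\mathbb R$,
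$$\Phi(\theta):=\mathbb E_{\mathbb Q}[h(X)\mid\theta]=\int F\Big(\sum_{i=0}^mL\epsilon_i-m\sum_{j\in J}\theta_jb_j'\Big)\prod_{i=0}^m\{1+\theta\cdot e'(\epsilon_i)\}\,dP^{m+1},$$
where $F(z)=\mathbb Eh(z+N^*+G+\sqrt\gamma V_0)$.

Translating $z$ by $tb_j'$ amounts to translating $x_j$ or $\xi_j$ by $t\sqrt{\lambda_j/\gamma}$, and $G$ by $t(b_j'-b_j)$. Both families of laws are differentiable in total variation. The score of the first is
$$s_j=-\sqrt{\lambda_j/\gamma}\,(\partial_j\pi/\pi)(x)\quad(j\le d),\qquad s_j=\sqrt{\lambda_j/\gamma}\,\xi_j\quad\text{otherwise}.$$
By the Cameron–Martin formula, the score of the second is a centred normal variable $\zeta_j(G)$ with variance $3|b_j'-b_j|_\Delta^2/(\delta\gamma)$.

Differentiating the product gives $m+1$ terms, which are equal by symmetry. So $\Phi$ has the locally bounded partial derivatives
$$\partial_j\Phi(\theta)=(m+1)\,\mathbb E[e_j'h(X)\mid\theta]-m\,\mathbb E_{\mathbb Q}[h(X)(s_j+\zeta_j)\mid\theta].$$
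Integrate against $\varpi$ and put $t_j=-(\partial_j\varpi/\varpi)(\theta)$. We obtain
$$\mathbb E[e_j'h(X)]=\mathbb E_{\mathbb Q}\Big[h(X)\,\frac{m(s_j+\zeta_j)+t_j}{m+1}\Big].$$

Under $\mathbb Q$ the variables $s_j,\zeta_j,t_j$ keep their joint law, so they are independent and centred. Also $\mathbb E_{\mathbb Q}h(X)^2\le(1+\eta)\mathbb Eh(X)^2$. Apply the Cauchy–Schwarz inequality, take the supremum over $h$ with $\mathbb Eh(X)^2\le1$, and sum over $j\in J$. This gives
$$\gamma\|\mathbb E[e'\mid X]\|_2^2\le(1+\eta)\Big\{\mathcal J(\pi)+\tau_d+\frac{3C_0\eta^2}{\delta}+\frac{\gamma\sum_{j\in J}\mathbb Et_j^2}{(m+1)^2}\Big\}.$$
The last term tends to zero, since $\varpi$ does not depend on $\gamma$. By (4), $\gamma\|\mathbb E[e''\mid X]\|_2^2\le3C_0\eta^2/\delta$. The lemma follows from the triangle inequality, taking first $\eta$ small and then $\gamma$ large. ∎

*Proof of Theorem 3.1.* For $\beta x=\sum_{j\le d}\langle w_j,x\rangle\phi_j$, formula (1) gives
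$$R_c-W_\gamma(B+\beta)=\sum_{j\le d}\big\{2\langle w_j,b_j\rangle-\langle w_j,(\Sigma+\gamma\Delta)w_j\rangle\big\}.$$
Use $\Sigma\preceq C_0\Delta$, optimize over the $w_j$, and let $d\to\infty$. This proves the first inequality, and the second is trivial.

For every $V\in\mathcal M_\gamma$ we have $R_c-W_\gamma\le\|\mathbb E[e\mid N+V]\|_2^2$. The choice $V=N^*$ with $m=\lfloor\gamma/C_0\rfloor$ proves the third inequality, by (4).

Finally, apply Lemma A.1 with $d=0$. Since $U+\sqrt\gamma V_0\in\mathcal M_{(1+\delta)\gamma}$, we get $R_c-W_{(1+\delta)\gamma}\le(\operatorname{tr}\Lambda+\delta)/\gamma$ for large $\gamma$. Let $\delta\to0$. ∎

### A.3 Proof of Proposition 3.3

Suppose (3) holds with $d>k:=\max(r,2)$. Insert $u=u_1(x')u_2(x''/\eta)$ with $x'\in\mathbb R^k$, divide by $\eta^{d-k}$, and let $\eta\to0$. By monotone convergence, (3) holds in dimension $k$ with weights $q_1,\dots,q_k$. It still holds after these are scaled up to sum to one. For $k=2$ the integral on the right is infinite when $u_1(0)\ne0$, so $c=0$. This settles $r\le2$, and shows that for $r\ge3$ we may restrict to $3\le d\le r$.

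For radial $u$, the left side of (3) is at most $4d^{-1}\operatorname{tr}\Lambda\int|\nabla u|^2$. By Jensen's inequality on spheres, the right side is at least $cd\int u^2/|x|^2$. The classical Hardy inequality $4\int|\nabla u|^2\ge(d-2)^2\int u^2/|x|^2$ is sharp on radial functions. Hence $c\le(1-2/d)^2\operatorname{tr}\Lambda$, which proves the upper bound.

The first lower bound is the classical inequality in the variables $x_j/\sqrt{\lambda_j}$, with $d=3$ and $q_j\propto1/\lambda_j$.

For the second, put $\kappa=\sum_{j\le d}\lambda_j$ and $\ell(x)=\sum_{j\le d}\lambda_jx_j^2$. The field $(\lambda_jx_j/\ell)_j$ has divergence at least $(\kappa-2\lambda_1)/\ell$. Integration by parts and the Cauchy–Schwarz inequality give
$$(\kappa-2\lambda_1)\int\frac{u^2}{\ell}\le2\Big(\int\frac{u^2}{\ell}\Big)^{1/2}\Big(\int\sum_j\lambda_j(\partial_ju)^2\Big)^{1/2}.$$
So (3) holds with $q_j=\lambda_j/\kappa$ and $c=(\kappa-2\lambda_1)_+^2/\kappa$. Let $d\uparrow r$. For equal eigenvalues this bound coincides with the upper one. ∎

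### A.4 Proof of Theorem 3.2

We begin with a lemma that turns a differential inequality into an exact risk inequality for any noise with finite variance. The fixed point argument follows the usual treatment of Riccati equations with small data; compare Hansson et al. (1999).

**Lemma A.2.** *Let $d\ge3$, and let $Z,Z'$ be square integrable vectors in $\mathbb R^d$ with $\mathbb EZ'=0$ and $\mathbb E[Z_iZ_j']=\delta_{ij}$. Put*
$$D_tH(y)=t^{-1}\mathbb E[Z'\cdot H(y+tZ)].$$
*Let $H_0:\mathbb R^d\to\mathbb R^d$ be smooth, with $|\nabla^kH_0(y)|\le C(1+|y|)^{-1-k}$ for $k=0,1,2$. For every $\delta>0$ there are $t>0$ and a bounded Lipschitz field $H$ such that, for all $y$,*
$$2D_tH(y)-\mathbb E|H(y+tZ)|^2\ge2\operatorname{div}H_0(y)-(1+\delta)|H_0(y)|^2 .$$

*Proof.* For smooth $H$ with bounded derivative, the moment conditions give
$$D_tH(y)-\operatorname{div}H(y)=\sum_{i,j}\int_0^1\mathbb E\big[Z_iZ_j'\{\partial_iH_j(y+stZ)-\partial_iH_j(y)\}\big]ds. \tag{5}$$
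Put $\omega(t)=\mathbb E[(1+|Z||Z'|)\min(1,t|Z|)]$, which tends to zero with $t$.

**Step 1: Invert $D_t$ approximately.** For $a>1$ let $[F]_a=\sup_E|E|^{1/a-1}\int_E|F|$ be the weak $L^a$ norm. Let $\mathcal E$ be the Banach space of real $F$ with $[F]_{d/2}<\infty$ and Fourier transform supported in the closed unit ball. Fix a real Schwartz function $\psi$ with $\hat\psi=1$ near that ball. A function in weak $L^a$ with spectrum in the ball equals its convolution with $\psi$. It is therefore smooth, bounded together with its derivatives, and satisfies $[\nabla F]_a\le C[F]_a$.

Let $\mathcal R$ be convolution with $y/(|S^{d-1}||y|^d)$, so that $\operatorname{div}\mathcal RF=F$. For $1<a<d$, the Hardy–Littlewood–Sobolev and Calderón–Zygmund theorems state that $\mathcal R:L^a\to L^{ad/(d-a)}$ and $\nabla\mathcal R:L^a\to L^a$ are bounded (Stein, 1970). Since $1<d/2<d$, real interpolation (Bergh and Löfström, 1976) gives
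$$[\mathcal RF]_d+[\nabla\mathcal RF]_{d/2}\le C[F]_{d/2}.$$
For $F\in\mathcal E$ the field $\mathcal RF$ has spectrum in the unit ball. Hence $[\nabla\mathcal RF(\cdot+z)-\nabla\mathcal RF]_{d/2}\le C\min(1,|z|)[F]_{d/2}$. By (5) and Minkowski's inequality, $D_t\mathcal R$ maps $\mathcal E$ into itself, and
$$[D_t\mathcal RF-F]_{d/2}\le C\omega(t)[F]_{d/2}. \tag{6}$$

**Step 2: Majorize the remaining terms within $\mathcal E$.** Take a nonzero Schwartz function $\chi\ge0$ with spectrum in the unit ball. Let $\rho$ be a multiple of $\chi*(1+|\cdot|)^{-d-1}$ with $\rho\ge\|\psi\|_{L^1}|\psi|$. By the Cauchy–Schwarz inequality, $|\mathcal RF|^2=|\psi*\mathcal RF|^2\le\rho*|\mathcal RF|^2$. Thus
$$Q_tF(y):=\mathbb E(\rho*|\mathcal RF|^2)(y+tZ)\ \ge\ \mathbb E|\mathcal RF(y+tZ)|^2 .$$
Hölder's inequality for weak norms shows that $Q_tF\in\mathcal E$ and, uniformly in $t$,
$$[Q_tF-Q_tF']_{d/2}\le C([F]_{d/2}+[F']_{d/2})[F-F']_{d/2}. \tag{7}$$

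Next, $\varphi=\chi*(1+|\cdot|)^{-2}$ belongs to $\mathcal E$ and is bounded below by a positive multiple of $(1+|y|)^{-2}$. If $g$ is $\partial_iH_{0,j}$ or $|H_0|^2$, the assumptions on $H_0$ imply
$$|g(y+z)-g(y)|\le C\min(1,|z|)\{\varphi(y)+\varphi(y+z)\}.$$
Together with (5), this yields
$$2|D_tH_0-\operatorname{div}H_0|+(1+\delta)\big|\mathbb E|H_0(\cdot+tZ)|^2-|H_0|^2\big|\le\varphi_t, \tag{8}$$
where $\varphi_t$ is the convolution of $\varphi$ with a positive measure of mass at most $C\omega(t)$. So $\varphi_t\to0$ in $\mathcal E$.

**Step 3: Solve for a correction.** By (6) and (7), the map
$$F\mapsto(F-D_t\mathcal RF)+\tfrac12(1+1/\delta)Q_tF+\tfrac12\varphi_t$$
is a contraction of a small ball of $\mathcal E$ into itself. For this, choose first the radius and then $t$ small. The fixed point satisfies $2D_t\mathcal RF=(1+1/\delta)Q_tF+\varphi_t$, and this holds everywhere by continuity.

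Put $H=H_0+\mathcal RF$. Since $|H|^2\le(1+\delta)|H_0|^2+(1+1/\delta)|\mathcal RF|^2$, the claim follows from (8). ∎

*Proof of Theorem 3.2.* Steps 1 and 2 construct the predictor. Steps 3 to 5 show that no predictor does better. The choice $f=B$ shows that the supremum in the theorem is nonnegative.

**Step 1: Find a positive supersolution.** Let $0<c<c_1<\mathsf H(\Lambda)$. By Section A.3, (3) holds with constant $c_1$ for some $3\le d\le r$ and some weights summing to one. In the variables $y_j=x_j/\sqrt{\lambda_j}$ it reads
$$4\int|\nabla u|^2\ge c_1\int u^2/\ell,\qquad \ell(y)=\sum_jq_j\lambda_jy_j^2 .$$
Write $\mathcal L$ for the Laplacian and $\mathcal L_S$ for its counterpart on the unit sphere. Let $\nu$ be the lowest eigenvalue of $-4\mathcal L_S-c_1/\ell$, with smooth positive eigenfunction $\vartheta$. Put $u_0(y)=|y|^{1-d/2}\vartheta(y/|y|)$.

Testing the inequality on $u_0(y)\zeta(\log|y|)$, for $\zeta\in C_c^\infty(\mathbb R)$, gives $4\int\zeta'^2+\{(d-2)^2+\nu\}\int\zeta^2\ge0$. Hence $(d-2)^2+\nu\ge0$, and
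$$-4\mathcal Lu_0=\{(d-2)^2+\nu\}\frac{u_0}{|y|^2}+\frac{c_1u_0}{\ell}\ge\frac{c_1u_0}{\ell}.$$
This holds as a distribution on all of $\mathbb R^d$, because the degree of homogeneity $-1-d/2$ exceeds $-d$.

Let $u_1$ be the convolution of $u_0$ with a smooth probability density supported in $\{\ell\le1\}$. Then $-4\mathcal Lu_1\ge c_1u_1/(1+\sqrt\ell)^2$. Moreover $u_1\asymp(1+|y|)^{1-d/2}$ and $|\nabla^ku_1|\le C_k(1+|y|)^{1-d/2-k}$. So $H_0=-2(1+\delta)^{-1}\nabla\log u_1$ satisfies the assumptions of Lemma A.2, and
$$2\operatorname{div}H_0-(1+\delta)|H_0|^2=\frac{-4\mathcal Lu_1}{(1+\delta)u_1}\ge\frac{c_1}{(1+\delta)(1+\sqrt\ell)^2}.$$

**Step 2: Build the predictor.** There are $w_1,\dots,w_d\in\mathbb X$ with $\langle w_i,b_j\rangle=\delta_{ij}$ for $j\le d$, and $\langle w_i,\Delta w_i\rangle\le(1+\delta)/\lambda_i$. To find them, use that the range of $\Delta$ is dense in $\mathbb X_\Delta$. Choose $\Delta w_i$ close to $b_i/\lambda_i$ there, and correct by the inverse of the matrix $(\langle w_i,b_j\rangle)$, which is close to the identity.

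Let $\Gamma x=(\langle w_i,x\rangle)_{i\le d}$. Apply Lemma A.2 with $Z=\Gamma N$ and $Z_j'=\langle e,\phi_j\rangle$, and set
$$h(x)=t\sum_{j\le d}H_j(t\Gamma x)\phi_j .$$
For every $v\in\mathbb X$, with $y=t\Gamma v$,
$$R_c-\mathbb E|e-h(N+v)|^2=t^2\{2D_tH(y)-\mathbb E|H(y+tZ)|^2\}\ge\frac{c_1}{(1+\delta)\{t^{-1}+\sqrt{\ell(\Gamma v)}\}^2}.$$
The right side is convex and decreasing in $\ell(\Gamma v)$. For $V\in\mathcal M_\gamma$ we have $\mathbb E\ell(\Gamma V)\le(1+\delta)\gamma$. Jensen's inequality gives
$$R_c-W_\gamma(B+h)\ge\frac{c_1}{(1+\delta)^3(\gamma+a)},\qquad a=\frac1{\delta t^2}.$$
Taking $\delta$ with $(1+\delta)^3\le c_1/c$ proves the second assertion of the theorem.

**Step 3: Mix over shift strengths.** Now suppose that some $f$ and $c>0$ satisfy $R_c-W_\gamma(f)\ge c/\gamma$ for all large $\gamma$. We must show that $c\le\mathsf H(\Lambda)$.

Let $x$ have density proportional to $\bar\pi\in\mathcal D_d$. Suppose $s=s(x)\ge1$ satisfies $\mathbb E[xx^T\mid s]\preceq sI$. Take $U$ from Lemma A.1 for this density. Given $s$, the shift $V=U+\sqrt\gamma V_0$ belongs to $\mathcal M_{(s+\delta)\gamma}$. So the risk of $f$ under $V$ is at most $R_c-c\gamma^{-1}\mathbb E[1/(s+\delta)]$.

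This risk is also at least $R_c-\|\mathbb E[e\mid N+V]\|_2^2$. Applying the lemma and letting $\delta\to0$, we obtain
$$c\int\frac{\bar\pi}{s}\le\mathcal J(\bar\pi)+\tau_d\int\bar\pi. \tag{9}$$

**Step 4: Construct a mixture from an arbitrary density.** Fix $d\ge3$, $M>1$ and $0<\eta<1$, and let
$$\mathcal Q=\Big\{q\in[\eta,\infty)^d:\sum_j(q_j-\eta)=1\Big\}.$$
Take $\pi\in\mathcal D_d$ that is even in each coordinate. Let $q\in\mathcal Q$ minimize $\int\pi/q(x)$, and call the minimum $\mu$. Put $\mu_j=\int\pi x_j^2/q(x)^2$. The first-order condition in the direction of the $j$th vertex of $\mathcal Q$ gives $\mu_j\le\sum_i(q_i-\eta)\mu_i\le\mu$.

Define $\Pi(x)=\int_0^\infty a^{d-3}\pi(ax)\,da$, which is smooth away from zero. The substitutions $y=ax$ and $\sigma=q(y)/a^2$ show that, for Borel $F\ge0$,
$$\int\Pi F=\frac12\int_0^\infty\!\!\int\frac{\pi(y)}{q(y)}\,F\Big(\sqrt{\sigma/q(y)}\,y\Big)\,dy\,d\sigma. \tag{10}$$
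Thus $q(x)$ has distribution $(\mu/2)\,d\sigma$ under $\Pi$. Given $q(x)=\sigma$, the second moment matrix of $x$ is $\sigma\operatorname{diag}(\mu_j/\mu)\preceq\sigma I$.

Fix a nonzero $\omega_0\in C_c^\infty((0,1))$, and put
$$\omega(\sigma)=\omega_0\Big(\frac{\log\sigma}{\log M}\Big),\qquad \bar\pi=\omega(q(x))^2\,\Pi(x),\qquad\Omega=\frac12\int\omega(\sigma)^2\frac{d\sigma}{\sigma}.$$
Then (9) applies with $s=q(x)\in(1,M)$. By (10), $\int\bar\pi/s=\mu\Omega$ and $\int\bar\pi\le M\mu\Omega$.

It remains to bound $\mathcal J(\bar\pi)$. The Cauchy–Schwarz inequality gives
$$\frac{(\partial_j\Pi)^2}{\Pi}(x)\le\int_0^\infty a^{d-1}\frac{(\partial_j\pi)^2}{\pi}(ax)\,da,\qquad\text{so}\qquad\int\omega(q)^2\sum_j\lambda_j\frac{(\partial_j\Pi)^2}{\Pi}\le\Omega\,\mathcal J(\pi).$$
Since $q_j\le2$, we have $\sum_j\lambda_j(\partial_jq)^2\le8\lambda_1q$. By (10),
$$\int\Pi\,\omega'(q)^2\sum_j\lambda_j(\partial_jq)^2\le\frac{C\lambda_1\mu\Omega}{\log^2M},$$
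where $C$ depends only on $\omega_0$. The triangle inequality now yields
$$\sqrt{\mathcal J(\bar\pi)}\le\sqrt\Omega\,\Big\{\sqrt{\mathcal J(\pi)}+\frac{C\sqrt{\lambda_1\mu}}{\log M}\Big\}.$$
Inserting these bounds into (9), we find
$$\mathcal J(\pi)\ge c'\min_{q\in\mathcal Q}\int\frac{\pi}{q(x)},\qquad c'=\Big(\sqrt{(c-M\tau_d)_+}-\frac{C\sqrt{\lambda_1}}{\log M}\Big)_+^2. \tag{11}$$

**Step 5: Choose one set of weights for all densities.** The function $\mathcal J(\pi)-c'\int\pi/q(x)$ is convex in $\pi$, and concave and continuous in $q\in\mathcal Q$. By (11) and Fan's theorem, a single $q\in\mathcal Q$ makes it nonnegative for all coordinatewise even $\pi\in\mathcal D_d$.

For nonzero $u\in C_c^\infty(\mathbb R^d)$, let $\pi$ be the average of $u^2$ over all coordinate reflections. Then $\int\pi/q=\int u^2/q$, and convexity gives $\mathcal J(\pi)\le4\int\sum_j\lambda_j(\partial_ju)^2$. After normalizing the weights, we conclude that $\mathsf H(\Lambda)\ge c'/(1+d\eta)$. Let $\eta\to0$, then $d\to\infty$, and finally $M\to\infty$. This gives $\mathsf H(\Lambda)\ge c$. ∎

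### A.5 Proof of Theorem 4.1

Let $\mathcal O_m\subset\mathcal P_K$ be the set of laws for which there are $w\in\mathbb X$ and a bounded Lipschitz $F:\mathbb R\to\mathbb Y$ with
$$\|e-F(\langle w,N\rangle)\|_2+m\operatorname{Lip}(F)\langle w,\Delta w\rangle^{1/2}<1/m .$$
This set is open. On it, (1) with $h=F(\langle w,\cdot\rangle)$ gives $W_\gamma\le m^{-2}$ for $\gamma\le m^2$. By Baire's theorem it suffices to show that $\mathcal O_m$ is dense.

Take any law in $\mathcal P_K$, and realize $\epsilon$ as a function of a uniform variable $\upsilon$ on $[0,1]$. Since domination fails, there are $w_k$ with $\langle w_k,\Sigma w_k\rangle=1$ and $\langle w_k,\Delta w_k\rangle\to0$. Along a subsequence, $\xi_k=\langle w_k,N\rangle$ converges weakly in $L^2$ to some $\xi$.

**Case 1: $\xi=0$.** The map $\zeta\mapsto\mathbb E[\zeta\epsilon]$ is Hilbert–Schmidt, so $z_k=\mathbb E[\xi_k\epsilon]\to0$ in norm. Let $\xi'=\sqrt3\,\sigma\upsilon$ with an independent fair sign $\sigma$, and put
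$$\epsilon_k=\epsilon+(\xi'-\xi_k)z_k .$$
The element $\epsilon-\xi_kz_k$ is uncorrelated with both $\xi_k$ and $\xi'$, so the law of $\epsilon_k$ lies in $\mathcal P_K$. Also $\|\epsilon_k-\epsilon\|_2\to0$ and $\langle w_k,L\epsilon_k\rangle=\xi'$.

Since $e$ is a function of $\xi'$, some bounded Lipschitz $F$ has $\|e-F(\xi')\|_2<1/(2m)$. With this $F$, the law of $\epsilon_k$ lies in $\mathcal O_m$ for large $k$.

**Case 2: $\xi\neq0$.** By Mazur's lemma, we may replace the $w_k$ by convex combinations of later terms so that $\xi_k\to\xi$ in norm. We still have $\langle w_k,\Delta w_k\rangle\to0$. Rescale so that $\|\xi\|_2=1$.

Choose a centred unit vector $\xi'$, arbitrarily close to $\xi$, that is an injective Borel function of $\upsilon$. For instance, add a small multiple of $\upsilon$ to a simple approximation of $\xi$, and standardize. Let $O$ be the rotation of $L^2[0,1]$ that sends $\xi$ to $\xi'$ and fixes the orthogonal complement of their span. Apply $O$ to each coordinate of $\epsilon$ to obtain $\epsilon'$.

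The law of $\epsilon'$ lies in $\mathcal P_K$, and $\|\epsilon'-\epsilon\|_2\le\|\xi'-\xi\|_2\|\epsilon\|_2$. Moreover $\langle w_k,L\epsilon'\rangle\to\xi'$, and $\epsilon'(1)$ is a Borel function of $\xi'$. Choosing first $F$ and then $k$ shows that the law of $\epsilon'$ lies in $\mathcal O_m$. ∎

### A.6 Proof of Theorem 4.3

**Step 1: Apply the minimax theorem.** Let $\mathcal C$ be the vector space of bounded Lipschitz maps $\mathbb X\to\mathbb Y$ that involve finitely many input and output coordinates. It is dense in $L^2$ of every Borel probability measure on $\mathbb X$.

The set $\mathcal M_\gamma$ is convex. It is tight because $\Delta$ is trace class, and weakly closed by Fatou's lemma. For $h\in\mathcal C$, the risk in (1) is affine and weakly continuous in the law of $V$, and convex in $h$. Fan's theorem gives
$$\inf_{h\in\mathcal C}W_\gamma(B+h)=\max_{V\in\mathcal M_\gamma}\|e-\mathbb E[e\mid N+V]\|_2^2. \tag{12}$$
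Since $W_\gamma$ lies between the two sides, the first formula follows. As $\mathbb E[e\mid\mathcal I]$ is almost surely a function of each $N+V$, we also get $W_\gamma\le\|e-\mathbb E[e\mid\mathcal I]\|_2^2$.

**Step 2: Iterate one shift.** The set $\mathcal M$ is closed under convolution. For $\nu\in\mathcal M$, let $S_n=N+V_1+\dots+V_n$ with independent $V_i\sim\nu$. Let $\mathcal I_\nu$ consist of the events in $\sigma(N)$ that are almost surely determined by $S_n$ for each $n$.

The $\sigma$-fields $\mathcal G_n=\sigma(S_n,V_{n+1},V_{n+2},\dots)$ decrease to some $\mathcal G_\infty$. By independence and reverse martingale convergence,
$$\mathbb E[e\mid S_n]=\mathbb E[e\mid\mathcal G_n]\to\mathbb E[e\mid\mathcal G_\infty]\quad\text{in }L^2.$$
An event in $\mathcal G_\infty$ is invariant under finite permutations of the $V_i$. By the Hewitt–Savage law, applied conditionally on $N$, it agrees almost surely with some $E\in\sigma(N)$. Then $1_E=\mathbb E[1_E\mid\mathcal G_n]=\mathbb E[1_E\mid S_n]$, so $E\in\mathcal I_\nu$. Hence
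$$\lim_{\gamma\to\infty} W_\gamma\ge\|e-\mathbb E[e\mid\mathcal I_\nu]\|_2^2 .$$

**Step 3: Combine all shifts.** If an event in $\sigma(N)$ is determined by $N+V+V'$, with $V'$ independent of $(N,V)$, then it is determined by $N+V$. So $\mathcal I_{\nu*\nu'}\subset\mathcal I_\nu\cap\mathcal I_{\nu'}$. The $\mathcal I_\nu$ thus form a downward directed family. They contain the null sets of $\sigma(N)$, and their intersection is $\mathcal I$.

Orthogonal projections onto a downward directed family of closed subspaces converge strongly to the projection onto the intersection. This gives the reverse inequality. ∎

### A.7 Proof of Theorem 5.1

The pairs $(\beta,h)$ defining $\mathcal F_k$ form a compact metrizable set under locally uniform convergence. By tightness of the shifts, $\hat W_\gamma$ is continuous on it. So a measurable minimizer exists.

Let $\mu_k$ and $K_k=P_k\mathcal SK_A\mathcal S^*P_k$ be the population versions of $\hat\mu$ and $\hat K$, and let $W_{\gamma,k}(f)$ be the corresponding criterion. By Lemma 2.1, applied to $P_k\mathcal S$, this is the worst risk for predicting $P_kY$.

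**Step 1: Bound the approximation error.** For $f\in\mathcal F_k$,
$$0\le W_\gamma(f)-W_{\gamma,k}(f)\le\mathbb E|(I-P_k)Y^{\sqrt\gamma A}|^2\to0 .$$
For $h\in\mathcal C$, the predictor $P_kBP_k+h$ belongs to $\mathcal F_k$ for large $k$. Its worst risk tends to that of $B+h$, because $P_kBP_k\to B$ strongly and $\Sigma+\gamma\Delta$ is trace class. By (12), $\inf_{f\in\mathcal F_k}W_\gamma(f)\to W_\gamma$.

**Step 2: Bound the sampling error.** The residual $y-f(x)$ is $(2k+1)$-Lipschitz in $(y,x)$. For any positive semidefinite matrix $K$, the vectors with $K_V\preceq\gamma K$ are those of the form $K^{1/2}\zeta$ with $K_\zeta\preceq\gamma I$. Therefore
$$\sup_{f\in\mathcal F_k}\big|\hat W_\gamma(f)^{1/2}-W_{\gamma,k}(f)^{1/2}\big|\le(2k+1)\big\{d_2(\hat\mu,\mu_k)+\sqrt\gamma\,\|\hat K^{1/2}-K_k^{1/2}\|_{\rm HS}\big\}. \tag{13}$$

Taking the positive part is a contraction in Hilbert–Schmidt norm, so the fourth moments give $\|\hat K-K_k\|_{\rm HS}=O_P(n^{-1/2})$. The inequality of Powers and Størmer (1970) bounds $\|\hat K^{1/2}-K_k^{1/2}\|_{\rm HS}^2$ by the trace norm of $\hat K-K_k$, which is $O_P(\sqrt{k/n})$.

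For the Wasserstein term, take a $k^{-2}$-net of the ball of radius $k^2$ in $\mathbb R^{2k}$ that contains zero. It can be chosen with $M_k\le(3k^4)^{2k}=n^{o(1)}$ points. Round points of the ball to the net, and send all others to zero. The mean squared rounding error is $O(k^{-4})$, by the fourth moments. The rounded empirical and population laws have expected total variation distance at most $\sqrt{M_k/n}$. Hence
$$\mathbb E\,d_2(\hat\mu,\mu_k)^2\le C\big(k^{-4}+k^4\sqrt{M_k/n}\big)=O(k^{-4}).$$
The right side of (13) thus tends to zero in probability. Together with Step 1, this proves the theorem. ∎
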